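# THE DISTRIBUTION OF RANDOM FOURIER SERIES AND SHARP ESTIMATES FOR INTEGRAL-UNIFORM NORMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider almost everywhere convergent random Fourier series with arbitrary independent symmetric coefficients. When such a series is unbounded, we find the almost sure order of its decreasing rearrangement near zero. This gives a criterion for membership in every rearrangement invariant space. If the $\ell_2$-norm of the coefficients is integrable, we also obtain two-sided estimates for the expectations of all integral-uniform and rearrangement invariant norms. The underlying lower estimate holds for an arbitrary system of functions. For Bessel systems normalized in $L_2$ and bounded in $L_3$, it yields the optimal form, in order, of the Kashin–Tzafriri estimate for every coefficient sequence with this integrability.

## 1. INTRODUCTION

We study random polynomials and series

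$$F(\omega,x)=\sum_{k}\xi_k(\omega)f_k(x) \tag{1}$$

as functions of $x$. The $f_k$ are measurable complex functions on a probability space $(X,\mu)$. The $\xi_k$ are independent symmetric complex random variables on $(\Omega,\mathsf P)$. They need not be identically distributed, so numerical coefficients are absorbed in them. An infinite sum (1) is always assumed to converge almost everywhere on $\Omega\times X$.

When the $f_k$ are characters, the uniform norm of (1) is understood. After the work of Salem and Zygmund [13] (see also [6]), Marcus and Pisier characterized boundedness under second moment conditions [10] and for stable coefficients [11]. Talagrand settled the case of arbitrary independent symmetric coefficients [16, Ch. 7].

These criteria do not say *how large an unbounded series is*. Conditions for membership in exponential Orlicz spaces were found by Marcus and Pisier [12] and by Weber [17]. They are the closest results known to us. They concern one scale of spaces, and processes whose increments are governed by a single metric.

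A suitable tool for this question is the *integral-uniform norm*

$$\|f\|_{m,\infty}:=\int_{X^m}\max_{1\le p\le m}|f(x_p)|\,d\mu(x_1)\dots d\mu(x_m),$$

introduced by Kashin and Tzafriri [7] and studied by Grigoriev [4], [5]. Let $f^*$ be the decreasing rearrangement of $|f|$ on $(0,1)$, and let $f^{**}(t)=t^{-1}\int_0^tf^*$. With $\lambda(u)=\mu\{|f|>u\}$, we have $\|f\|_{m,\infty}=\int_0^\infty(1-(1-\lambda)^m)\,du$ and $f^{**}(1/m)=\int_0^\infty\min(1,m\lambda)\,du$. Hence

$$\tfrac12f^{**}(1/m)\le\|f\|_{m,\infty}\le f^{**}(1/m). \tag{2}$$

Our estimates are expressed through the nonrandom quantities

$$\varphi_r(x,y):=\sum_k\mathsf E\min\Big\{\frac{|\xi_k|^2|f_k(x)-f_k(y)|^2}{r^2},1\Big\},\qquad r>0,$$

$$H(x,r):=-\log\int_Xe^{-\varphi_r(x,y)}d\mu(y),\qquad H(r):=-\log\int_X\!\int_Xe^{-\varphi_r(x,y)}d\mu(y)\,d\mu(x).$$

The main result is as follows. If the $f_k$ are characters of a compact abelian group and $F$ is unbounded, then almost surely, for all sufficiently small $t$,

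$$F^*(t)\asymp\int_0^1\min\{\log(1/t),H(r)\}\,dr. \tag{3}$$

Here $A\asymp B$ means $cA\le B\le CA$. The constants in (3) are absolute, and no moments of the $\xi_k$ are required.

Section 2 contains a lower estimate for $\mathsf E\|F\|_{m,\infty}$ with no conditions on the functions, and its consequence for the systems considered in [7]. In Section 3 we reverse the general estimate for characters and show that this consequence is optimal. In Section 4 we prove (3), treat rearrangement invariant norms, and compute $F^*$ for some classical series.

The truncated distances $\varphi_r$ are due to Talagrand. The limiting case $m=\infty$ of Theorem 3 below is, in a different form, his theorem on random Fourier series. The same case of Theorem 1 is a variant of the lower bounds derived from the Bednorz–Latała theorem [1] by Bednorz and Martynek [2] and in [16, Ch. 11]. Integrals related to ours occur in the rate–distortion approach to suprema [9]. What is new here, to our knowledge, is the estimate at every finite $m$ and the resulting description of the distribution of $F$.

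Throughout, $\varepsilon_k$ are independent random signs, independent of the $\xi_k$. The $\ell_1$- and $\ell_2$-norms of a sequence $z$ are written $|z|_1$ and $|z|_2$. We put

$$\psi(z):=\sum_k\min\{|z_k|^2,1\},\qquad z(x):=(\xi_kf_k(x))_k,\qquad \sigma:=\mathsf E|\xi|_2.$$

Thus $\varphi_r(x,y)=\mathsf E\,\psi\big((z(x)-z(y))/r\big)$. Note that $\sqrt\psi$ is subadditive. If $Y$ is a sum of independent variables with values in $[0,1]$, then

$$\mathsf Ee^{-Y}\le e^{-\mathsf EY/2},\qquad \mathsf Ee^{Y}\le e^{2\mathsf EY}, \tag{4}$$

because $e^{-u}\le1-u/2$ and $e^u\le1+2u$ on $[0,1]$.

## 2. THE LOWER ESTIMATES FOR GENERAL FUNCTION SYSTEMS

Kashin and Tzafriri [7] considered systems satisfying

**(a)** $\|f_k\|_2=1$ and $\|f_k\|_3\le M$ for all $k$;

**(b)** $\|\sum c_kf_k\|_2\le M|c|_2$ for all finite sequences $c$.

For independent real $\zeta_k$ with $\mathsf E\zeta_k=0$, $\mathsf E\zeta_k^2=1$ and $\mathsf E|\zeta_k|^3\le M^3$, their estimate for the uniform norm was extended in [4] to

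$$\mathsf E\Big\|\sum_{k=1}^n a_k\zeta_kf_k\Big\|_{m,\infty}\ge c(M)\,|a|_2\sqrt{\log(1+\min(m,R))},\qquad R=\frac{|a|_2^4}{\sum|a_k|^4}. \tag{5}$$

The paper [4] also allows a weaker form of (b). Our first theorem needs none of these conditions.

**Theorem 1.** *There is an absolute constant $c>0$ such that for every sum (1) and every $m\ge1$*

$$\mathsf E\|F\|_{m,\infty}\ge c\int_X\int_0^\infty\min\{\log m,H(x,r)\}\,dr\,d\mu(x). \tag{6}$$

*The same inequality holds with $H(r)$ in place of $H(x,r)$.*

Under (a) and (b) the functions can be eliminated from the right-hand side. Put

$$w_k(r):=\mathsf E\min\{|\xi_k|^2/r^2,1\},\qquad h(r):=\inf_{I\text{ finite}}\Big\{\log(1+|I|)+\sum_{k\notin I}w_k(r)\Big\},$$

$$D_0(t):=\sigma+\int_0^\infty\min\{\log(1/t),h(r)\}\,dr.$$

**Theorem 2.** *If the system $\{f_k\}$ satisfies* (a) *and* (b)*, and $0<\sigma<\infty$, then for every $m\ge1$*

$$\mathsf E\|F\|_{m,\infty}\ge c(M)\,D_0(1/m). \tag{7}$$

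Corollary 1 will show that, for each such sequence $\{\xi_k\}$, one system attains the order in (7) for all $m$ at once. We compare (7) with (5) in Section 4.

**Remark.** The quantities $H$, $h$ and $\sigma$ depend only on the laws of the $|\xi_k|$. By symmetrization [8, Lemma 6.3], Theorems 1–3 for finite sums therefore also hold for independent mean zero coefficients.

**Proof of Theorem 1.**

**Step 1.** Let $F_n$ be a partial sum of (1). Since $2F_n-F$ has the same law as $F$, we have $\mathsf E\|F_n\|_{m,\infty}\le\mathsf E\|F\|_{m,\infty}$. The functions $H$ built from $F_n$ increase to those built from $F$. So we may assume that the sum is finite, and that $m\ge2$.

We use the Bednorz–Latała theorem [1, Theorem 1.1] combined with Talagrand's majorizing measure theorem [14] in its partition form (see formula (1) in [1]).

**Proposition 1.** *Let $z^1,\dots,z^m\in\mathbb R^n$ and $b=\mathsf E\max_p|\sum_k\varepsilon_kz^p_k|$. There are decompositions $z^p=u^p+v^p$ and successively finer partitions $\mathcal A_0,\mathcal A_1,\dots$ of $\{1,\dots,m\}$, with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$, such that for every $p$*

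$$|u^p|_1\le Cb,\qquad\sum_{j\ge0}2^{j/2}\delta_j(p)\le Cb.$$

*Here $C$ is absolute, $A_j(p)$ is the cell of $\mathcal A_j$ containing $p$, and $\delta_j(p)$ is the Euclidean diameter of $\{v^q:q\in A_j(p)\}$.*

**Step 2.** We claim that for $z^1,\dots,z^m\in\mathbb C^n$, with $b$ defined as above,

$$\int_0^\infty Q(r)\,dr\le Cb,\qquad Q(r):=-\frac1m\sum_{p}\log\Big(\frac1m\sum_{q}e^{-\psi((z^p-z^q)/r)}\Big). \tag{8}$$

Passing from $z$ to $(\operatorname{Re}z,\operatorname{Im}z)\in\mathbb R^{2n}$ does not decrease $\psi$ and at most doubles $b$. We may thus take the vectors to be real and apply Proposition 1.

Fix $r$, and let $j(p,r)$ be the least $j$ with $\delta_j(p)\le2^{j/2}r$. If $q\in A_{j(p,r)}(p)$, then $j(q,r)=j(p,r)$. Hence the cells $A_{j(p,r)}(p)$ form a partition $\mathcal P$. Restrict the inner sum in (8) to the cell of $p$ and apply Jensen's inequality:

$$Q(r)\le\sum_{A\in\mathcal P}\frac{|A|}m\log\frac m{|A|}+\frac1m\sum_{A\in\mathcal P}\frac1{|A|}\sum_{p,q\in A}\psi\Big(\frac{z^p-z^q}r\Big). \tag{9}$$

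In the last sum,

$$\psi\big((z^p-z^q)/r\big)\le3\psi(u^p/r)+3\psi(u^q/r)+3|v^p-v^q|_2^2/r^2.$$

The number $\delta_0=\delta_0(p)$ does not depend on $p$. If $r\ge\delta_0$, the partition $\mathcal P$ is trivial, and

$$Q(r)\le\frac6m\sum_p\psi(u^p/r)+\frac{3\delta_0^2}{r^2}.$$

If $r<\delta_0$, all $j(p,r)$ are positive. Give a cell $A$ selected at level $j$ the weight $\gamma_A=2^{-2^{j+1}}$. These weights have sum at most $\sum_{j\ge1}2^{-2^j}<1$. By concavity of the logarithm, the first sum in (9) is at most $\sum_A\frac{|A|}m\log(1/\gamma_A)$. Therefore

$$Q(r)\le\frac1m\sum_p\big(6\psi(u^p/r)+5\cdot2^{j(p,r)}\big).$$

Now $\int_0^\infty\psi(u/r)\,dr=2|u|_1$. Also $j(p,r)=j+1$ implies $r<2^{-j/2}\delta_j(p)$, so

$$\int_0^{\delta_0}2^{j(p,r)}dr\le2\sum_{j\ge0}2^{j/2}\delta_j(p).$$

Integrating the two bounds for $Q$ gives (8).

**Step 3.** The function $\ell(u)=-\log\big(\frac1m+(1-\frac1m)u\big)$ is convex and decreasing on $[0,1]$. The function $s\mapsto\ell(e^{-s})$ is concave and increasing, and vanishes at $0$. Its value at $s=\log m$ is $\log\frac{m^2}{2m-1}\ge\frac13\log m$. Hence

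$$\ell(e^{-s})\ge\tfrac13\min\{\log m,s\},\qquad s\ge0. \tag{10}$$

Apply (8) to $z^p=z(x_p)$, and average over $\xi$ and $x_1,\dots,x_m$. By symmetry of the coefficients, the average of $b$ is $\mathsf E\|F\|_{m,\infty}$. The average of $Q(r)$ is that of

$$\ell\Big(\frac1{m-1}\sum_{q=2}^me^{-\psi((z(x_1)-z(x_q))/r)}\Big).$$

Use Jensen's inequality with $x_1=x$ fixed, then (4) and the Cauchy–Schwarz inequality. The average of $Q(r)$ is at least

$$\int_X\ell\Big(\int_Xe^{-\varphi_r(x,y)/2}d\mu(y)\Big)d\mu(x)\ge\int_X\ell\big(e^{-H(x,r)/2}\big)d\mu(x)\ge\ell\big(e^{-H(r)/2}\big).$$

Both assertions follow from (10). $\square$

The next lemma will be used several times. Put

$$w(r):=\sum_kw_k(r),\qquad\tilde\xi_k:=\frac{\xi_k}{\max\{1,|\xi_k|\}}.$$

Then $\sum_k\mathsf E|\tilde\xi_k|^2=w(1)$ and $\sum_k\mathsf P\{|\xi_k|>1\}\le w(1)$.

**Lemma 1.** *If $|\xi|_2<\infty$ almost surely, then $w(1)<\infty$. If $\sigma=1/4$, then*

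$$w(1)\le1,\qquad\sum_k\mathsf E|\xi_k-\tilde\xi_k|\le1,\qquad\int_1^\infty w(r)\,dr\le3.$$

**Proof.** By (4), $e^{-w(1)/2}\ge\mathsf Ee^{-|\xi|_2^2}$, which proves the first claim.

Let $\sigma=1/4$. Since $e^{-u^2}\ge1-u$ for $u\ge0$, the last expectation is at least $3/4$. Hence $w(1)<3/5$. Consider the disjoint events on which exactly one $|\xi_k|$ exceeds $1$. By independence,

$$\tfrac14=\sigma\ge\tfrac25\sum_k\mathsf E|\xi_k|\mathbf 1_{\{|\xi_k|>1\}}.$$

This gives the second inequality. The third follows because $\int_1^\infty\min\{a^2/r^2,1\}\,dr$ equals $a^2$ for $0\le a\le1$ and is at most $2a$ for $a>1$. $\square$

**Proof of Theorem 2.** By homogeneity let $\sigma=1/4$. Constants in this proof depend only on $M$.

**Step 1.** Fix $r\le1$ and suppose that $h=h(r)\ge4$. Put

$$\eta=r^{-2}e^{-h/2},\qquad I=\{k:w_k(r)>2\eta\}.$$

Since $w(r)\le r^{-2}$, we have $2|I|\le e^{h/2}$, and hence $1+|I|\le e^{h/2}$. By the definition of $h$,

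$$W:=\sum_{k\notin I}w_k(r)\ge h/2\ge2.$$

Set $\lambda_k=w_k(r)/W$ for $k\notin I$, and $\lambda_k=0$ for $k\in I$. Then $\sum\lambda_k=1$ and $\lambda_k\le\eta$. Define a pseudometric by

$$d(x,y)^2=\sum_k\lambda_k\min\{|f_k(x)-f_k(y)|^2,1\}.$$

The inequality $\min(ab,1)\ge\min(a,1)\min(b,1)$ gives $\varphi_r\ge hd^2/2$.

**Step 2.** Put $N_s(x)=(\sum_k\lambda_k|f_k(x)|^s)^{1/s}$. By (a), $\int N_2^2=1$ and $\int N_2^3\le\int N_3^3\le M^3$. As in [4], [7], Hölder's inequality gives

$$\tfrac34\le M^2\mu\{N_2\ge\tfrac12\}^{1/3}.$$

By Chebyshev's inequality there are constants $K,\beta>0$ for which the set $U=\{N_2\ge\frac12,\ N_3\le K\}$ has measure at least $2\beta$.

For $x,y\in U$ and $L\ge1$,

$$\sum_k\lambda_k|f_k(x)-f_k(y)|^2\le L^2d(x,y)^2+8K^3/L.$$

Choose $L$, and then $\delta\in(0,1)$, so that the right-hand side is at most $1/16$ when $d(x,y)\le2\delta$. For such pairs,

$$\Big|\sum_k\lambda_k\overline{f_k(x)}f_k(y)\Big|\ge N_2(x)^2-\tfrac14N_2(x)\ge\tfrac12N_2(x)^2.$$

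By (b), the square of the left-hand side has integral in $y$ at most $M^2\eta N_2(x)^2$. Consequently

$$\mu\{y\in U:d(x,y)\le2\delta\}\le16M^2\eta,\qquad x\in U. \tag{11}$$

**Step 3.** Put $\eta'=16M^2\eta/\beta$. Let $U'$ consist of the points $x\in U$ with $\mu\{y\in X:d(x,y)\le\delta\}>\eta'$. A subset of $U'$ with mutual distances greater than $2\delta$ has at most $1/\eta'$ points. Taking a maximal one and applying (11), we get $\mu U'\le\beta$.

For $x\in U\setminus U'$ we have $e^{-H(x,r)}\le\eta'+e^{-h\delta^2/2}$. Thus

$$H(x,r)\ge c\,h(r)-C-2\log(1/r)$$

on a set of measure at least $\beta$, with $c\le1$. If $h(r)<4$, this is trivial once $C\ge4$.

Integrate over $0<r\le1$ and use Theorem 1. Since $\int_1^\infty h\le\int_1^\infty w\le3$, we obtain

$$D_0(1/m)\le C\big(1+\mathsf E\|F\|_{m,\infty}\big).$$

Finally, Khinchin's and Minkowski's inequalities give

$$\mathsf E\|F\|_{m,\infty}\ge\mathsf E\|F\|_1\ge c\,\sigma\inf_k\|f_k\|_1. \tag{12}$$

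By (a) and Hölder's inequality, $\|f_k\|_1\ge M^{-3}$. This proves (7). $\square$

## 3. THE UPPER ESTIMATE

From now on $X$ is a compact subset of positive Haar measure in a locally compact abelian group. The measure $\mu$ is Haar measure normalized on $X$, and the $f_k$ are continuous characters, not necessarily distinct. Put

$$\kappa:=\frac{\operatorname{mes}(X+X-X)}{\operatorname{mes}X}.$$

Thus $\kappa=1$ if $X$ is a compact group, and $\kappa=3$ for a series $\sum\xi_ke^{i\nu_kx}$ with real frequencies on an interval. Unless stated otherwise, constants depend only on $\kappa$.

By symmetry and the convergence criterion for Rademacher series, (1) converges almost everywhere exactly when $|\xi|_2<\infty$ almost surely. Define

$$D(t):=\sigma+\int_0^\infty\min\{\log(1/t),H(r)\}\,dr,\qquad0<t\le1.$$

We have $H(r)\le4w(r)$, so $D$ is finite when $\sigma<\infty$, by Lemma 1. It is nonincreasing, and $D(t^2)\le2D(t)$.

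**Theorem 3.** *Let the $f_k$ be characters and $0<\sigma<\infty$. Then for all $m\ge1$*

$$\mathsf E\|F\|_{m,\infty}\asymp D(1/m). \tag{13}$$

**Proof.** The lower estimate follows from Theorem 1 and (12).

For the upper estimate, Fatou's lemma allows us to assume that the sum is finite. We normalize $\sigma=1/4$. Since $\mathsf E\|F\|_1\le\sigma$, we may take $m\ge2$.

**Step 1.** Let $J\ge0$ be the least integer with $\log m\le2^J$. Then $2^J\le2\log m$. Put

$$r_j:=4^{-j}+\inf\{r>0:H(r)\le2^j\},\qquad0\le j\le J.$$

These numbers decrease, $r_0\ge1$, and $H(r_j)\le2^j$. Moreover,

$$S:=\sum_{j=0}^J2^jr_j\le2+\int_0^\infty\sum_{j=0}^J2^j\mathbf 1_{\{H(r)>2^j\}}dr\le8D(1/m). \tag{14}$$

**Step 2.** Consider the random pseudometrics

$$d_j(x,y)=\psi\big((z(x)-z(y))/r_j\big)^{1/2},\qquad1\le j\le J.$$

They are defined on the whole group and are translation invariant.

Since $H(r_j)\le2^j$, the set $P_j=\{(x,y)\in X^2:\varphi_{r_j}(x,y)\le2^{j+1}\}$ has measure at least

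$$e^{-2^j}-e^{-2^{j+1}}\ge\tfrac12e^{-2^j}.$$

By (4), each pair in $P_j$ satisfies $\mathsf P\{d_j(x,y)^2>2^{j+3}\}\le e^{-2^{j+2}}$. The probability that this happens on more than half of $P_j$ is at most $2e^{-2^{j+2}}$. Also $\mathsf P\{|\xi|_2>1\}\le1/4$. Hence, with probability at least $1/2$,

$$|\xi|_2\le1,\qquad(\mu\times\mu)\{d_j^2\le2^{j+3}\}\ge\tfrac14e^{-2^j}\quad(1\le j\le J). \tag{15}$$

Fix $\xi$ satisfying (15), and fix $j$. For some $y\in X$, the ball $B=\{x\in X:d_j(x,y)^2\le2^{j+3}\}$ has measure at least $\frac14e^{-2^j}$. If points $a\in X$ have mutual squared distances greater than $2^{j+5}$, the sets $a+B-y$ are disjoint subsets of $X+X-X$.

A maximal family of such points is therefore a set $T_j\subset X$ with $|T_j|\le4\kappa e^{2^j}$. Every $x\in X$ has a point $\pi_j(x)\in T_j$ with $d_j(x,\pi_j(x))^2\le32\cdot2^j$.

**Step 3.** Keep $\xi$ fixed. We show that for any $x_1,\dots,x_m\in X$

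$$\mathsf E_\varepsilon\max_p\Big|\sum_k\varepsilon_k\xi_kf_k(x_p)\Big|\le CS. \tag{16}$$

We use Talagrand's device of stopping a chain separately in each coordinate; compare [1, Theorem 3.1].

For $x\in\{x_1,\dots,x_m\}$ put

$$z=z(x),\qquad z^0=0,\qquad z^j=z(\pi_j(x))\ \ (1\le j\le J),\qquad z^{J+1}=z.$$

Write $\Delta^j=z^{j+1}-z^j$. Since $|z|_2\le1\le r_0$ and the $r_j$ decrease,

$$\psi\big((z-z^j)/r_j\big)\le32\cdot2^j,\qquad\psi(\Delta^j/r_j)\le192\cdot2^j\qquad(0\le j\le J). \tag{17}$$

Let $\tau(k)$ be the least $j\le J$ with $|\Delta^j_k|>r_j$, and let $\tau(k)=J+1$ if there is none. Then

$$z=u+\sum_{j=0}^Jv^j,\qquad v^j_k=\Delta^j_k\mathbf 1_{\{j<\tau(k)\}},\qquad u_k=z_k-z_k^{\tau(k)}.$$

By (17), $|v^j|_2^2\le192\cdot2^jr_j^2$. The vector $v^j$ is determined by $z^1,\dots,z^{j+1}$. Since $m\le e^{2^J}$, it takes at most $\prod_{l=1}^{j+1}4\kappa e^{2^l}\le e^{C2^j}$ values as $x$ varies. The subgaussian bound for a maximum of finitely many Rademacher sums gives

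$$\mathsf E_\varepsilon\max_x\Big|\sum_k\varepsilon_kv^j_k\Big|\le C2^jr_j.$$

It remains to show that $|u|_1\le CS$. If $\tau(k)=J+1$, then $u_k=0$. For the other $k$, let $\nu(k)$ be the least $l\le J$ with $|z_k-z_k^l|>r_l$, and let $\nu(k)=\infty$ if there is none. Note that $\nu(k)\ge1$.

If $\tau(k)=j<\nu(k)$, then $|u_k|\le r_j$. By (17), there are at most $192\cdot2^j$ such indices.

If $\nu(k)=l\le\tau(k)$, then

$$|u_k|\le|z_k-z_k^{l-1}|+\sum_{j=l-1}^{\tau(k)-1}|\Delta^j_k|\le2\sum_{j=l-1}^Jr_j.$$

By (17), there are at most $32\cdot2^l$ such indices. Altogether,

$$|u|_1\le192S+64\sum_{j=0}^Jr_j\sum_{l=1}^{j+1}2^l\le448S.$$

This proves (16).

**Step 4.** Integrate (16) over $x_1,\dots,x_m$. The sequences $(\varepsilon_k\xi_k)$ and $(\xi_k)$ have the same law, so Markov's inequality gives

$$\mathsf P\{\|F\|_{m,\infty}\le2CS\}\ge\tfrac14. \tag{18}$$

To pass to the expectation, put $\widetilde F=\sum\tilde\xi_kf_k$. The following fact also applies to infinite sums.

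**Lemma 2.** *Suppose that $|f_k|\le1$ and $w(1)<\infty$. Then each of the variables $\|\widetilde F\|_{m,\infty}$ and $\widetilde F^*(t)$ has variance at most $w(1)$.*

Indeed, let $Z$ be one of these variables. It is bounded by a multiple of $\|\widetilde F\|_2$, so it is square integrable. Let $Z_k$ be its value when the $k$-th term of $\widetilde F$ is deleted. Both functionals are $1$-Lipschitz in the uniform norm, so $|Z-Z_k|\le|\tilde\xi_k|$. The $k$-th martingale difference of $Z$ equals that of $Z-Z_k$, and hence has second moment at most $\mathsf E|\tilde\xi_k|^2$. Summing over $k$ proves the lemma.

Put $a=\mathsf E\|\widetilde F\|_{m,\infty}$. Lemmas 1 and 2 give $\mathsf E\big|\|F\|_{m,\infty}-a\big|\le2$. By (18), $a\le2CS+8$. Hence $\mathsf E\|F\|_{m,\infty}\le2CS+10$. The theorem follows from (14) and $D\ge1/4$. $\square$

**Corollary 1.** *Let the $\xi_k$ be independent and symmetric, with $0<\sigma<\infty$. There are distinct integers $n_k$ such that, on the circle and with absolute constants,*

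$$\mathsf E\Big\|\sum_k\xi_ke^{in_kx}\Big\|_{m,\infty}\asymp D_0(1/m)\qquad\text{for all }m\ge1.$$

*If $\mathsf P\{|\xi_k|>u\}$ is nonincreasing in $k$ for every $u$, one can take $n_k=k$.*

**Proof.** By Theorems 2 and 3, it suffices to arrange that $D\le CD_0$. Let $\sigma=1/4$. For $l\ge0$ choose a finite set $I_l$ with

$$\log(1+|I_l|)+\sum_{k\notin I_l}w_k(2^{-l})\le h(2^{-l})+1.$$

Give the $s$-th element of $I_l$ the label $2^l(2s-1)$. All these labels are different. Let $n_k$ be the least label of $k$, and put $n_k=-k$ if $k$ has none. Then

$$|n_k|\le2^{l+1}|I_l|\qquad(k\in I_l).$$

In the monotone case the $I_l$ can be taken to be initial segments, so $n_k=k$ has the same property.

If $|x-y|\le2^{-2l-1}/(1+|I_l|)$, then $|e^{in_kx}-e^{in_ky}|\le2^{-l}$ for $k\in I_l$. For such pairs,

$$\varphi_{2^{-l}}(x,y)\le w(1)+4\sum_{k\notin I_l}w_k(2^{-l}).$$

Hence $H(2^{-l})\le4h(2^{-l})+C(l+1)$. Both $H$ and $h$ are nonincreasing, so for every $L\ge0$

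$$\int_0^1\min\{L,H\}\,dr\le\sum_{l\ge1}2^{-l}\min\{L,H(2^{-l})\}\le8\int_0^1\min\{L,h\}\,dr+C.$$

Finally, $\int_1^\infty H\le12$ by Lemma 1. $\square$

## 4. THE DISTRIBUTION OF A RANDOM FOURIER SERIES AND APPLICATIONS

We keep the setting of Section 3. A rearrangement invariant (r.i.) space means an r.i. Banach function space on $(0,1)$ in the sense of [3]. In particular, it has the Fatou property. The norm of $F$ in such a space $E$ is $\|F^*\|_E$.

**Theorem 4.** *Let the $f_k$ be characters and $0<\sigma<\infty$. There are $c,C,t_0>0$, depending only on $\kappa$, such that*

$$\mathsf E\sup_{0<t<1}\frac{F^*(t)}{D(t)}\le C,\qquad\mathsf EF^*(t)\ge cD(t)\quad(0<t\le t_0). \tag{19}$$

*For every r.i. space $E$, with constants depending only on $\kappa$,*

$$\mathsf E\|F^*\|_E\asymp\|D\|_E.$$

The next theorem requires no integrability. Put

$$D_1(t):=\int_0^1\min\{\log(1/t),H(r)\}\,dr.$$

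**Theorem 5.** *Let the $f_k$ be characters and $|\xi|_2<\infty$ almost surely.*

(i) *If $\int_0^1H(r)\,dr<\infty$, then $F\in L_\infty$ almost surely.*

(ii) *Otherwise there is a nonrandom function $\Lambda$ such that*

$$\lim_{t\to0}\frac{F^*(t)}{\Lambda(t)}=1\quad\text{almost surely},$$

*and $cD_1(t)\le\Lambda(t)\le CD_1(t)$ for all sufficiently small $t$. The constants $c,C>0$ depend only on $\kappa$.*

*Consequently, for every r.i. space $E$, the probability that $F^*\in E$ is one if $D_1\in E$, and zero if $D_1\notin E$.*

Both proofs use the following lemma.

**Lemma 3.** *Under the assumptions of Lemma 2, put $\Lambda(t)=\mathsf E\widetilde F^*(t)$. Then*

$$\mathsf E\sup_{0<t<1}\frac{\widetilde F^*(t)}{1+\Lambda(t)}\le1+2\sqrt{1+w(1)}.$$

*If $\Lambda$ is unbounded, then $\widetilde F^*(t)/\Lambda(t)\to1$ almost surely as $t\to0$.*

**Proof.** For $n\ge0$, the set $V_n=\{t:n\le\Lambda(t)<n+1\}$ is an interval. Put $R_n=\sup_{t\in V_n}|\widetilde F^*(t)-n|$, with $R_n=0$ if $V_n$ is empty.

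By Lemma 2, $\mathsf E(\widetilde F^*(t)-n)^2\le1+w(1)$ on $V_n$. Since $\widetilde F^*$ is monotone, its supremum and infimum on $V_n$ are limits along two nonrandom sequences in $V_n$. Fatou's lemma gives $\mathsf ER_n^2\le2(1+w(1))$. Therefore

$$Y:=\Big(\sum_{n\ge0}\frac{R_n^2}{(n+1)^2}\Big)^{1/2}\quad\text{satisfies}\quad\mathsf EY^2\le4(1+w(1)).$$

The first claim follows from $\widetilde F^*\le(1+Y)(1+\Lambda)$. The second follows because $R_n/(n+1)\to0$ whenever $Y<\infty$. $\square$

**Proof of Theorem 4.** Let $\sigma=1/4$. The function $F^{**}$ changes by a factor of at most $2$ when $t$ does. Applying (2) and (13) with $m=\lfloor1/t\rfloor$ and $m=\lceil1/t\rceil$, we get

$$c_1D(t)\le\mathsf EF^{**}(t)\le C_1D(t),\qquad0<t\le1.$$

We have $|F^*-\widetilde F^*|\le\sum_k|\xi_k-\tilde\xi_k|$, and this sum has mean at most $1$. In particular, $1+\Lambda\le CD$. The first inequality in (19) now follows from Lemma 3.

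For the second, split the integral defining $F^{**}(\sqrt t)$ at the point $t$:

$$F^{**}(\sqrt t)\le\sqrt t\,F^{**}(t)+F^*(t).$$

Since $D(\sqrt t)\ge D(t)/2$, this gives $\mathsf EF^*(t)\ge(c_1/2-C_1\sqrt t)D(t)$, which proves (19).

The upper estimate in $E$ is immediate from (19). Conversely, by Minkowski's inequality,

$$\mathsf E\|F^*\|_E\ge\|\mathsf EF^*\|_E\ge c\|D\mathbf 1_{(0,t_0)}\|_E\ge\frac c{\lceil1/t_0\rceil}\|D\|_E.$$

For the last step, divide $(0,1)$ into intervals of length at most $t_0$ and use the monotonicity of $D$. $\square$

**Proof of Theorem 5.** We may assume that not all $\xi_k$ vanish. By Lemma 1, $w(1)<\infty$. By the Borel–Cantelli lemma, $F-\widetilde F$ is almost surely a finite sum. Hence $F^*-\widetilde F^*$ is almost surely bounded.

Mark with a tilde the quantities built from $\{\tilde\xi_k\}$. We have $\tilde\sigma\le\sqrt{w(1)}$ and

$$0\le\varphi_r-\tilde\varphi_r\le\sum_k\mathsf P\{|\xi_k|>1\}\le w(1).$$

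It follows that $0\le H-\widetilde H\le w(1)$. Also $\widetilde H(r)\le4w(1)/r^2$. Thus $\widetilde D-D_1$ is bounded on $(0,1)$.

Theorem 4, applied to $\widetilde F$, gives $\Lambda(t)\asymp\widetilde D(t)$ for $t\le t_0$. In case (i), $\Lambda$ is therefore bounded, and $\mathsf E\|\widetilde F\|_\infty=\lim_{t\to0}\Lambda(t)<\infty$. In case (ii), $D_1(t)\to\infty$, and the assertion follows from Lemma 3.

In both cases, almost surely, the ratio $(1+F^*)/(1+D_1)$ is bounded away from $0$ and $\infty$ on $(0,1)$. This proves the last statement. $\square$

We now compute $F^*$ for some classical series. We write $A(t)\approx B(t)$ if the ratio stays between two positive constants as $t\to0$. These constants may depend on the series and on $\omega$.

**Corollary 2.** *Let $F=\sum_{k\ge1}a_k\zeta_ke^{ikx}$ on the circle, where the $\zeta_k$ are independent copies of a nonzero real symmetric variable $\zeta$.*

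(i) *Suppose that either $\alpha=2$ and $\mathsf E\zeta^2<\infty$, or $1\le\alpha<2$ and $\zeta$ is $\alpha$-stable. If $a_k\downarrow0$ and $\sum a_k^\alpha<\infty$, then almost surely*

$$1+F^*(t)\approx1+\sum_{j\ge0:\ 2^j\le\log(1/t)}2^{j(1-1/\alpha)}\Big(\sum_{k\ge\exp2^j}a_k^\alpha\Big)^{1/\alpha}.$$

(ii) *If $a_k=1/k$ and $\mathsf E|\zeta|<\infty$, then almost surely*

$$1+F^*(t)\approx\mathsf E\Big[|\zeta|\log\log\big(3+\min\{|\zeta|,1/t\}\big)\Big].$$

Part (ii) contains the $L\log\log L$ boundedness criterion of [15], and gives the rate of growth when that criterion fails. In part (i), random signs with $a_k=k^{-1/2}/\log(k+1)$ give $F^*(t)\approx\log\log(1/t)$. Cauchy variables with decreasing $a_k$ equal to $1/(k\log k\,(\log\log k)^2)$ for large $k$ give $F^*(t)\approx\log\log\log(1/t)$.

**Proof.** In case (i) put $s(y)=\sum_{k\ge y}a_k^\alpha$. Here $w_k(r)\asymp\min\{a_k^\alpha/r^\alpha,1\}$, with constants depending on $\zeta$.

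In case (ii) put $\alpha=1$ and $s(y)=\mathsf E\min\{\zeta^2/y,|\zeta|\}$. The relation $\sum_{k\ge N}\min\{u^2/k^2,1\}\asymp\min\{u^2/N,u\}$ gives $\sum_{k\ge N}w_k(r)\asymp s(Nr)/r$.

In both cases $w(1)<\infty$, so $|\xi|_2<\infty$ almost surely. The variables $\tilde\xi_k$ satisfy the monotonicity condition of Corollary 1. Hence $\widetilde D\asymp\widetilde D_0$ at the points $1/m$. This extends to all $t\le1/2$, since both functions are monotone and at most double when $t$ is squared. As in the preceding proof, $0\le h-\tilde h\le w(1)$ and $\tilde h(r)\le w(1)/r^2$. Theorem 5 therefore gives

$$1+F^*(t)\approx1+\int_0^1\min\{\log(1/t),h(r)\}\,dr. \tag{20}$$

By monotonicity, $h(r)=\inf_{N\ge1}\{\log N+\sum_{k\ge N}w_k(r)\}$. Put

$$g(r)=\inf_{y\ge1}\{\log y+s(y)r^{-\alpha}\}.$$

We claim that $h(r)+\log(2/r)\asymp g(r)+\log(2/r)$ for $r\le1$.

In case (i), the upper bound follows by taking $N=\lceil y\rceil$. For the lower bound take $y=\max\{N,s(1)r^{-\alpha}\}$, and note that $a_k\le r$ for $k\ge y$.

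In case (ii), the upper bound follows by taking $N=\lceil y/r\rceil$. The lower bound follows from $s(Nr)\ge s(N)$.

So $h$ may be replaced by $g$ in (20). Define the nonincreasing sequence $\rho_j=(2^{-j}s(e^{2^j}))^{1/\alpha}$. Then $g(r)\le2^{j+1}$ for $r\ge\rho_j$, and $g(r)\ge2^j$ for $r<\rho_j$. Therefore

$$1+\min\{2^J,g(r)\}\asymp1+\sum_{j=0}^J2^j\mathbf 1_{\{r<\rho_j\}}.$$

Integrating, we obtain

$$1+F^*(t)\approx1+\sum_{j\ge0:\ 2^j\le\log(1/t)}2^j\rho_j.$$

This is (i). In case (ii), the last sum equals $\mathsf E\big[|\zeta|\sum_j\min\{|\zeta|e^{-2^j},1\}\big]$, over the same range of $j$. The inner sum differs by a bounded amount from the number of $j\ge0$ with $e^{2^j}\le\min\{|\zeta|,1/t\}$. This proves (ii). $\square$

**Remark 1.** For $\xi_k=a_k\varepsilon_k$ with $a_1\ge a_2\ge\dots\ge0$ and $|a|_2=1$, the constants in the above computation of $h$ are absolute. Under (a) and (b), Theorem 2 thus reads

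$$\mathsf E\Big\|\sum_ka_k\varepsilon_kf_k\Big\|_{m,\infty}\ge c(M)\Big(|a|_2+\sum_{j\ge0:\ 2^j\le\log m}2^{j/2}\Big(\sum_{k\ge\exp2^j}a_k^2\Big)^{1/2}\Big). \tag{21}$$

Symmetrization and Jensen's inequality transfer (21) to the variables $\zeta_k$ in (5). Since $\sum_{k<y}a_k^2\le|a|_2^2\sqrt{y/R}$, a single term of (21) already gives (5) under (a) and (b).

The full sum can be much larger. For $a_k=k^{-1/2}$, $k\le n$, and $m=n$, estimate (5) gives $\sqrt{\log n\,\log\log n}$, while (21) gives $\log n$. As $m\to\infty$, (21) extends the Salem–Zygmund necessary condition for boundedness (see [6], [13]) to all systems satisfying (a) and (b).

**Remark 2.** Theorems 3–5 also hold for the real series $T(x)=\sum_{k\ge1}\xi_k\cos(kx+\theta_k)$ on the circle. Here the $\xi_k$ are real, the phases $\theta_k$ are fixed, and $H$ is computed for the characters $e^{ikx}$.

The upper estimate in (13) follows by taking real parts. For the lower estimate we use a classical identity:

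$$\tfrac12\big(T(y+x)+T(y-x)\big)=\sum_k\xi_k\cos(ky+\theta_k)\cos kx.$$

By symmetry of the coefficients, each $\cos(ky+\theta_k)$ may be replaced by its modulus. Averaging over $y$ gives

$$\frac2\pi\,\mathsf E\Big\|\sum_k\xi_k\cos kx\Big\|_{m,\infty}\le\mathsf E\|T\|_{m,\infty}.$$

The difference $T(y-x)-T(y+x)$ gives the same bound for the sine series. This proves (13) for $T$. The proofs of Theorems 4 and 5 then apply without change.
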